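# Worst-Case Uniform Deviation of the Simplified Nearest Neighbor Regression Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T_n$ be the Euclidean $k$-nearest neighbor regression estimator on $\mathbb R^d$, and let $\hat T_n$ be Devroye's simplified version, which reports the value of $T_n$ at the nearest observation. Put $m=\lceil d/2\rceil$ and take $k=n^{\alpha+o(1)}$, $0<\alpha<1$. Suppose that the noise has conditional variance at most $\sigma^2$ and a finite moment of order $t>2/\alpha$. Then, for every design distribution, the largest stochastic error is almost surely at most $(\sigma+o(1))(2\kappa\log n/k)^{1/2}$, where
$$\kappa=\min\{m(1-\alpha),\,1-\alpha/m\}\ \text{ for }\hat T_n,\qquad \kappa=m(1-\alpha)\ \text{ for }T_n .$$
One density on the cube attains both bounds whenever the conditional variance equals $\sigma^2$ and the conditional $t$-th moment is bounded. The exact worst-case constant is also found for monotone weights of order $1/k$ and for any polynomial number of evaluation points. The main tool is a covering theorem: the $k$-nearest neighbor sets of $n$ data points fit into $O(nk^{-1/m})$ sets of size at most $2k$.

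## 1. Introduction.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and let $R(x)=E(Y\mid X=x)$. Rank the first $n$ observations by the Euclidean distance of $X_i$ from $x$, giving ties to the smaller index, and call the $i$-th of them $(X^x_{in},Y^x_{in})$. The nearest neighbor estimator and the simplified version of Devroye (1978) are
$$T_n(x)=\sum_{i=1}^{k}c_{in}Y^x_{in},\qquad \hat T_n(x)=T_n(X^x_{1n}).\tag{1.1}$$
Both belong to the family
$$T_{n,\ell}(x)=T_n(X^x_{1\ell}),\qquad T_{n,\infty}=T_n ,\tag{1.2}$$
in which $T_n$ is evaluated only at $X_1,\dots,X_\ell$. The choice $\ell=n$ gives $\hat T_n$. For $\ell<n$ it is the subsampled estimator of Xue and Kpotufe (2018), and for $\ell>n$ the additional points may be regarded as a test sample. The weights and the sequences $k=k(n)$, $\ell=\ell(n)$ are subject to

**Condition 1**

(i) $c_{1n}\ge\dots\ge c_{kn}\ge0$, $\sum_{i\le k}c_{in}=1$, and $c_{in}=0$ for $i>k$;

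(ii) $c_{1n}\le A/k$ for a constant $A$;

(iii) $\log k/\log n\to\alpha\in(0,1)$;

(iv) $\log\ell/\log n\to\lambda\in(0,\infty)$, or else $\ell\equiv\infty$, in which case we put $\lambda=\infty$.

This admits the uniform, triangular and quadratic weights.

Cheng (1981) proved the same uniform consistency theorem, and the same rate, for $T_n$ and $\hat T_n$. His proof pays a factor $n^{d+1}$ for the number of possible neighbor sets, whereas $\hat T_n$ uses at most $n$ of them. We ask whether this difference is real. *How large can the uniform error of the simplified estimator be over all designs, and when is it smaller than that of the full estimator?*

Later work gives upper bounds. For uniform weights and noise that is sub-Gaussian with parameter $\sigma^2$, the stochastic error of $T_n$ is at most about $\sigma(2\kappa\log n/k)^{1/2}$, with $\kappa=2d$ in Jiang (2019, Theorem 1) and $\kappa=d+1$ in Bettinger, Portier and Saumard (2026, Theorem 4). A union bound gives $\kappa=1$ for $\hat T_n$. Xue and Kpotufe (2018) bound the error of $T_{n,\ell}$ up to an unspecified constant. Exact constants are known for kernel estimators with a continuous positive design density (Einmahl and Mason (2000)); in the present normalization they correspond to $\kappa=1-\alpha$.

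We determine the worst-case value of $\kappa$ for the whole family (1.2), under moment conditions on the noise. For $\hat T_n$ in dimension $d\ge3$ it lies strictly between $1-\alpha$ and $1$, and it has a transition at $\alpha=m/(m+1)$, where $m=\lceil d/2\rceil$.

## 2. Results.

Let $P_X$ be the law of $X$, let $B$ be its support, and let $\|\cdot\|_B$ be the supremum norm on $B$. The open ball with center $x$ and radius $r$ is $S^x(r)$. The letter $c$ stands for positive constants whose values may change. Put
$$\varepsilon_i=Y_i-R(X_i),\qquad V_n(x)=\sum_{i\le k}c_{in}R(X^x_{in}),\qquad s_n^2=\sum_{i\le k}c_{in}^2,\qquad \psi_n=s_n(2\log n)^{1/2}.$$
Thus $1/k\le s_n^2\le A/k$. The uniform stochastic error of $T_{n,\ell}$ is
$$\Delta_{n,\ell}=\max_{i\le\ell}|T_n(X_i)-V_n(X_i)|,\qquad \Delta_{n,\infty}=\|T_n-V_n\|_B .$$
Define
$$\kappa(\alpha,\lambda)=\min\Big\{\lambda,\ \frac{(m-1)\lambda+1-\alpha}{m},\ m(1-\alpha)\Big\},\qquad \kappa(\alpha,\infty)=m(1-\alpha).\tag{2.1}$$
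The first term is the minimum for $\lambda\le1-\alpha$, the third for $\lambda\ge(m+1)(1-\alpha)$, and the second in between.

**Assumption 1**

(i) $\operatorname{Var}(Y\mid X)\le\sigma^2$ w.p.1, where $0<\sigma<\infty$.

(ii) $E|\varepsilon_1|^t<\infty$ for some $t>2$.

(iii) $k\ge c\,n^{2/t}(\log n)^{1-2/t}$ for large $n$.

Part (iii) is automatic when $t>2/\alpha$. Nothing is required of $P_X$.

**THEOREM 1.** *Under Condition 1 and Assumption 1,*
$$\limsup_{n\to\infty}\Delta_{n,\ell}/\psi_n\le\sigma\,\kappa(\alpha,\lambda)^{1/2}\quad\text{w.p.1.}$$

For the converse the noise must actually have variance $\sigma^2$.

**Assumption 2**

(i) $\operatorname{Var}(Y\mid X)=\sigma^2$ w.p.1.

(ii) The noise is in $L_t$; that is, $E(|\varepsilon_1|^t\mid X_1)$ is bounded, with $t$ as in Assumption 1.

**THEOREM 2.** *There is a density $f_d\ge1/2$ on $[0,1]^d$, depending only on $d$, with the following property. If $X$ has density $f_d$, and Condition 1 and Assumptions 1 and 2 hold, then*
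$$\lim_{n\to\infty}\Delta_{n,\ell}/\psi_n=\sigma\,\kappa(\alpha,\lambda)^{1/2}\quad\text{w.p.1.}$$

Taking $\lambda=1$ and $\lambda=\infty$ answers the question of Section 1.

**COROLLARY 1.** *Under Condition 1 and Assumptions 1 and 2, the largest value, over all designs, of the almost sure upper limit of $(\Delta_{n,\ell}/\sigma\psi_n)^2$ is*
$$\min\{m(1-\alpha),\,1-\alpha/m\}\ \text{ for }\hat T_n,\qquad m(1-\alpha)\ \text{ for }T_n .$$
*The two values agree if and only if $d\le2$ or $\alpha\ge m/(m+1)$.*

For comparison we record the regular case, which is the expected analogue of the law for kernel estimators.

**PROPOSITION 1.** *Let Condition 1 and Assumptions 1 and 2 hold. Suppose that $B=[0,1]^d$ and that $X$ has a density $f$ bounded away from zero on $B$. Then $\liminf\Delta_{n,\ell}/\psi_n\ge\sigma\min\{\lambda,1-\alpha\}^{1/2}$ w.p.1. If $f$ is also bounded, the limit exists and equals this value.*

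In particular, $f_d$ must be unbounded for $d\ge3$. As an example, take $d=4$ and Cheng's choice $k=n^{2/(2+d)}=n^{1/3}$. The squared constant is $2/3$ for both estimators under a regular design. Its worst-case value is $5/6$ for $\hat T_n$ and $4/3$ for $T_n$. The bound of Bettinger, Portier and Saumard gives $5$.

The bias can be included under the usual smoothness condition.

**COROLLARY 2.** *Suppose that $B=[0,1]^d$, that $X$ has a density bounded away from zero on $B$, and that $R$ is Lipschitz of order 1.*

(a) *If $\alpha<2/(2+d)$ and $\lambda>\alpha d/2$, then Theorems 1 and 2 hold with $\|T_{n,\ell}-R\|_B$ in place of $\Delta_{n,\ell}$.*

(b) *Suppose that $E|Y|^{2+d}<\infty$, that $\operatorname{Var}(Y\mid X)$ is bounded, and that Condition 1 holds with $k=\lfloor n^{2/(2+d)}(\log n)^{d/(2+d)}\rfloor$. Then $\|T_n-R\|_B$ and $\|\hat T_n-R\|_B$ are $O((\log n/n)^{1/(2+d)})$ w.p.1.*

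The order in (b) is the familiar optimal one of Stone (1982). We note it because it needs only the moment conditions under which Cheng obtained $o(n^{(\delta-1)/(2+d)})$.

The middle term of (2.1) comes from a deterministic fact. Given $x_1,\dots,x_N\in\mathbb R^d$, let $J_{K,N}(z)$ be the set of indices of the $K$ nearest neighbors of $z$. Points are always counted with multiplicity. We say that a family of index sets is *covered* by a second family if each member of the first is contained in some member of the second.

**THEOREM 3.** *Let $x_1,\dots,x_N$ and $z_1,\dots,z_\ell$ be points of $\mathbb R^d$, and let $1\le K\le N$ and $W\ge1$. Suppose that every open ball containing fewer than $K$ of the $x_i$ contains at most $W$ of the $z_j$. Then the sets $J_{K,N}(z_j)$ are covered by at most*
$$c\,(N/K)\,W^{1-1/m}$$
*sets of size at most $2K$, where $c$ depends only on $d$. In particular, the sets $J_{K,N}(x_i)$ are covered by $cNK^{-1/m}$ such sets.*

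For unrestricted centers, the shallow cutting lemma of Matoušek (1992) gives the bound $c(N/K)^m$; see Ezra (2014) for related packing bounds. To our knowledge the improvement in Theorem 3 is new. Its proof combines that lemma with two known devices. One is the use of shifted dyadic grids, as in Chan (1998). The other is the cone argument of Stone (1977), which Miller, Teng, Thurston and Vavasis (1997) also use to bound the overlap of nearest neighbor balls.

## 3. Proofs.

We prove Theorem 3 first.

**LEMMA 1.** *For $1\le K\le N$, the sets $J_{K,N}(z)$, $z\in\mathbb R^d$, are covered by $c(N/K)^m$ sets of size at most $2K$.*

**PROOF.** We use the following result of Matoušek (1992). Given $N$ nonvertical hyperplanes in $\mathbb R^{d+1}$, the points lying above at most $K$ of them can be covered by $c(N/K)^{\lfloor(d+1)/2\rfloor}$ possibly unbounded simplices, the interior of each meeting at most $K$ hyperplanes. Note that $\lfloor(d+1)/2\rfloor=m$.

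Choose one representative $z$ for each of the finitely many sets $J_{K,N}(z)$. Consider the graphs of the functions $z\mapsto\|x_i\|^2-2\langle z,x_i\rangle+\eta i$. For small $\eta>0$, their heights over each representative are strictly ordered according to the nearest neighbor ranking. So each $J_{K,N}(z)$ is exactly the set of hyperplanes below the points of some nonempty open set. This remains true after a small perturbation into general position.

That open set meets the interior of one of the simplices; assign $J_{K,N}(z)$ to this simplex. Two sets assigned to the same simplex differ only in hyperplanes meeting its interior. Hence the union of all sets assigned to a simplex has at most $2K$ elements. □

**PROOF OF THEOREM 3.** If a location occurs more than $K$ times among the $x_i$, discard all but its first $K$ occurrences. This affects neither the hypothesis nor the neighbor sets.

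Let $r(z)$ be the distance from $z$ to its $K$-th neighbor. The ball $S^z(r(z))$ contains fewer than $K$ of the $x_i$, hence at most $W$ of the $z_j$. Points with $r(z)=0$ produce at most $N/K$ different neighbor sets, so we may ignore them.

Put $H=KW^{1/m}$. If $H>N$, then $(N/K)^m\le(N/K)W^{1-1/m}$ and Lemma 1 suffices. Assume therefore that $H\le N$.

For $u\in\{0,1/3\}^d$, consider the grid of cubes $2^{-j}([0,1)^d+v+(-1)^ju)$, $j\in\mathbb Z$, $v\in\mathbb Z^d$. Within a grid, each cube is the union of $2^d$ cubes of half its side. In each coordinate, the endpoints at level $j$ for the two shifts are at least $2^{-j}/3$ apart. Consequently every closed ball of radius $r>0$ lies in a cube of side in $(6r,12r]$ belonging to one of the $2^d$ grids. It is enough to fix a grid and treat those $z\in\{z_1,\dots,z_\ell\}$ whose closed ball $\bar S^z(r(z))$ lies in a cube $Q(z)$ of this grid with side at most $12r(z)$.

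We partition the $x_i$ as follows. As long as some cube of the grid contains more than $H$ remaining points, choose such a cube of smallest side and remove the points in it. A smallest cube exists because multiplicities are at most $K\le H$. This produces cubes $Q_1,\dots,Q_I$, with $I\le N/H$, and removed index sets $P_1,\dots,P_I$.

Minimality gives $|P_j|\le2^dH$. The set $P_{I+1}$ of leftover indices also has at most $2^dH$ elements, since all the points lie in $2^d$ sufficiently large cubes.

Call $z$ *exceptional for $Q_j$* if $\bar S^z(r(z))$ meets $Q_j$ and the side of $Q_j$ is at most $12r(z)$. Suppose that $z$ is exceptional for no cube. We claim that $J_{K,N}(z)$ lies in a single $P_j$.

If the ball $\bar S^z(r(z))$ meets none of the cubes, then $J_{K,N}(z)\subset P_{I+1}$. Otherwise let $Q_j$ be the first cube it meets. This cube is larger than $Q(z)$ and intersects it, so it contains $Q(z)$ and the whole ball. Hence $J_{K,N}(z)\subset P_j$, which proves the claim.

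A neighbor set lying in $P_j$ is also the set of $K$ nearest neighbors of $z$ within $P_j$. Applying Lemma 1 to each $P_j$, we cover the neighbor sets of all nonexceptional points by $c(N/H)(H/K)^m$ sets.

It remains to count the points that are exceptional for a given cube. Let the cube have center $y$ and side $e$, and put $\rho=e\sqrt d/2$. An exceptional point satisfies
$$r(z)\ge e/12,\qquad \|z-y\|\le r(z)+\rho .$$
Divide $\bar S^y(2\rho)$ into $c$ regions of diameter less than $e/12$. Divide its complement into $c$ regions, within each of which the unit vectors from $y$ differ by at most $1/2$.

In each region take the exceptional point $z$ farthest from $y$. Every other exceptional point $z'$ of the region lies in $S^z(r(z))$. This is clear for the inner regions. For the outer ones,
$$\|z-z'\|\le\big(\|z-y\|-\|z'-y\|\big)+\tfrac12\|z'-y\|<\|z-y\|-\rho\le r(z).$$
Thus at most $cW$ points are exceptional for each cube. Let each of their neighbor sets cover itself. The total number of sets used is at most
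$$c\,(N/H)\{(H/K)^m+W\}=2c\,(N/K)W^{1-1/m}.$$
The last assertion of the theorem is the case $z_i=x_i$, $W=K$. □

From now on $J_{r,n}(x)$ refers to $X_1,\dots,X_n$. The next lemma follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)), applied with error probability $n^{-2}$, and the Borel–Cantelli lemma.

**LEMMA 2.** *With probability 1, for all large $n$ and all open balls $S$,*
$$\tfrac12nP_X(S)-c\log n\le\#\{i\le n:X_i\in S\}\le2nP_X(S)+c\log n .$$

We use blocking and truncation in the manner of Einmahl and Mason (2000). To each $n$ attach the powers of two $N$ and $K$ with $N/2<n\le N$ and $K/2<k\le K$. The integers $n$ with the same pair $(N,K)$ form a *block*. For each $N$ there are at most $1+\log_2N$ blocks, and $K=N^{\alpha+o(1)}$ uniformly over them.

Fix $\delta>0$, and in the block $(N,K)$ set
$$M=\delta(K/\log N)^{1/2},\qquad \bar\varepsilon_i=\varepsilon_iI[|\varepsilon_i|\le M]-E(\varepsilon_iI[|\varepsilon_i|\le M]\mid X_i).$$
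Let $a_i(x)=c_{rn}/s_n$ when $X_i$ is the $r$-th neighbor of $x$ among $X_1,\dots,X_n$, and let $a_i(x)=0$ for $i>n$. Then
$$\sum_ia_i(x)^2=1,\qquad 0\le a_i(x)\le A(2/K)^{1/2},\qquad |a_i(x)\bar\varepsilon_i|\le\omega:=3A\delta(\log N)^{-1/2}.\tag{3.1}$$
The *evaluation points* are $X_1,\dots,X_\ell$, or all points of $B$ if $\ell=\infty$. Let $\bar\Delta_n$ be the maximum of $|\sum_ia_i(x)\bar\varepsilon_i|$ over the evaluation points.

**LEMMA 3.** *Under Condition 1 and Assumption 1, for each $\delta>0$,*
$$\Delta_{n,\ell}/s_n=\bar\Delta_n+o((\log n)^{1/2})\quad\text{w.p.1.}$$

**PROOF.** Put $u_N=(N/\log N)^{1/t}$. By (iii) of Assumption 1, $M\ge c_0\delta u_N$ and $(K\log N)^{1/2}\ge c_0u_N\log N$ for a constant $c_0>0$. Let $\xi_i=|\varepsilon_i|I[|\varepsilon_i|>c_0\delta u_N]$. In every block with this $N$,
$$\sum_{i\le N}|\varepsilon_i-\bar\varepsilon_i|\le\Xi_N:=\sum_{i\le N}\{\xi_i+E(\xi_i\mid X_i)\}.$$
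Along the powers of two, $u_N$ grows geometrically. Therefore
$$\sum_N\frac{E\,\Xi_N}{u_N\log N}=2E\Big\{|\varepsilon_1|\sum_Nu_N^{t-1}I[c_0\delta u_N<|\varepsilon_1|]\Big\}\le c\,\delta^{1-t}E|\varepsilon_1|^t<\infty .$$
Hence $\Xi_N=o((K\log N)^{1/2})$ w.p.1, and the lemma follows from the bound on $a_i(x)$ in (3.1). □

Write $P^*$ and $E^*$ for probability and expectation given the entire design sequence. Under $P^*$ the $\bar\varepsilon_i$ are independent and centered, with variances at most $\sigma^2$. We need two exponential inequalities.

**LEMMA 4.** *Let $\xi_1,\dots,\xi_N$ be independent centered random variables.*

(a) (Klein and Rio (2005, Theorem 1.1)) *Let $Z=\max_a\sum a_i\xi_i$, the maximum being over a finite set of vectors with $|a_i\xi_i|\le\omega$ and $\operatorname{Var}(\sum a_i\xi_i)\le v$. Then, for $y>0$,*
$$P(Z\ge EZ+y)\le\exp\{-y^2/(2v+4\omega EZ+3\omega y)\}.$$

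(b) (Kolmogorov; see Stout (1974, Theorem 5.2.2)) *For each $\gamma>0$ there are $y_0,\pi_0>0$ with the following property. If $|\xi_i|\le\omega$, $\operatorname{Var}(\sum\xi_i)=v$ and $y_0v^{1/2}\le y\le\pi_0v/\omega$, then*
$$P\Big(\sum\xi_i>y\Big)\ge\exp\{-(1+\gamma)y^2/(2v)\}.$$

**LEMMA 5.** *Let Condition 1 and Assumption 1 hold, and let $\kappa>0$. Suppose that, for almost every design sequence, the following is true in each block with $N$ large. The sets $J_{k,n}(x)$, with $n$ in the block and $x$ an evaluation point, are covered by at most $N^{\kappa+o(1)}$ sets of size at most $cK$. Then $\limsup\Delta_{n,\ell}/\psi_n\le\sigma\kappa^{1/2}$ w.p.1.*

**PROOF.** Fix the design sequence, a block, and one of the covering sets $C$. Let $Z_C$ be the maximum of $|\sum a_i(x)\bar\varepsilon_i|$ over all $n$ in the block and all $x$ with $J_{k,n}(x)\subset C$. Summation by parts and the monotonicity of the weights give
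$$Z_C\le A(2/K)^{1/2}\max_J\Big|\sum_{i\in J\cap C}\bar\varepsilon_i\Big|,$$
where $J$ ranges over all the sets $J_{r,n}(x)$ with $r\le n\le N$.

Each such $J$ has the form $\{i\le n:X_i\in S\}\cup\{i\le n':X_i\in\bar S\}$, with $S$ an open ball and $\bar S$ the corresponding closed ball. These sets form a class whose Vapnik–Chervonenkis dimension is bounded in terms of $d$. Symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner (1996, Corollary 2.2.8 and Theorem 2.6.4)) therefore give
$$E^*Z_C\le cK^{-1/2}E^*\Big(\sum_{i\in C}\bar\varepsilon_i^2\Big)^{1/2}\le c .$$

Let $y>\sigma(2\kappa)^{1/2}$, and choose $\delta$ so small that $\kappa':=y^2/(2\sigma^2+10A\delta y)$ exceeds $\kappa$. By (3.1) and Lemma 4(a), applied to the vectors $\pm a(x)$,
$$P^*\{Z_C>c+y(\log N)^{1/2}\}\le N^{-\kappa'}$$
for large $N$. The sum of these probabilities over $C$ and $K$ is at most $N^{\kappa-\kappa'+o(1)}$, which is summable over the powers of two. The Borel–Cantelli lemma and Lemma 3 complete the proof. □

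**PROOF OF THEOREM 1.** We work on the event of Lemma 2, with $N$ large. Let $S$ be the open ball about $x$ whose radius is the distance to $X^x_{kn}$. It contains fewer than $K$ of $X_1,\dots,X_n$. Hence $NP_X(S)\le5K$, and $S$ contains at most $11K$ of $X_1,\dots,X_N$. An observation with index greater than $n$ can precede $X^x_{kn}$ in the ranking only if it lies in $S$. Therefore
$$J_{k,n}(x)\subset J_{12K,N}(x)\quad\text{for all }x .$$
By Lemma 1, the sets on the right are covered by $N^{m(1-\alpha)+o(1)}$ sets of size at most $24K$. With Lemma 5, this settles the case $\lambda=\infty$.

For $\lambda<\infty$, let $\bar\ell=N^{\lambda+o(1)}$ be the largest value of $\ell$ in the block. An open ball containing fewer than $12K$ of $X_1,\dots,X_N$ has probability at most $25K/N$. So it contains at most
$$W=50\bar\ell K/N+c\log\bar\ell=N^{(\lambda+\alpha-1)_++o(1)}$$
of the points $X_1,\dots,X_{\bar\ell}$, and Theorem 3 applies to the sets $J_{12K,N}(X_i)$, $i\le\bar\ell$. These sets are also covered by themselves. The best of the three coverings has at most $N^{\kappa+o(1)}$ members, where
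$$\kappa=\min\{\lambda,\ 1-\alpha+(1-1/m)(\lambda+\alpha-1)_+,\ m(1-\alpha)\}=\kappa(\alpha,\lambda).$$
Now apply Lemma 5. □

We turn to lower bounds. Under Assumption 2, $\operatorname{Var}(\bar\varepsilon_i\mid X_i)\to\sigma^2$ uniformly as $N\to\infty$. Lemma 4(b) then has the following consequence. Given $v>0$ and $0<\eta<\eta'$, if $\delta$ is small enough and $N$ is large, then
$$P^*\Big\{\sum b_i\bar\varepsilon_i>\sigma(2v\eta\log N)^{1/2}\Big\}\ge N^{-\eta'}\tag{3.2}$$
for all coefficients determined by the design that satisfy $0\le b_i\le A(2/K)^{1/2}$ and $\sum b_i^2=v+o(1)$.

If $f$ is bounded away from zero on the cube, Lemma 2 also gives, w.p.1,
$$\sup_{x\in B}\|X^x_{kn}-x\|=O((k/n)^{1/d}),\qquad \sup_{x\in B}\|X^x_{1\ell}-x\|=O((\log\ell/\ell)^{1/d}).\tag{3.3}$$
The second bound is needed only when $\ell<\infty$.

**PROOF OF PROPOSITION 1.** Take $0<\eta<\eta'<\eta''<\min\{\lambda,1-\alpha\}$, and divide $B$ into $N^{\eta''+o(1)}$ congruent cubes. Both quantities in (3.3) are of smaller order than the side of these cubes. Hence each cube contains an evaluation point whose $k$ neighbors all lie in its interior.

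The corresponding sums $\sum a_i(x)\bar\varepsilon_i$ are independent under $P^*$. By (3.2) with $v=1$,
$$P^*\{\bar\Delta_n\le\sigma(2\eta\log N)^{1/2}\}\le\exp(-N^{\eta''-\eta'+o(1)}),$$
which is summable in $n$. The lower bound follows from Lemma 3.

If $f$ is bounded, divide $B$ into $O(N/K)$ cubes with side of order $(K/N)^{1/d}$. By (3.3) and Lemma 2, the neighbors of all points of one cube lie in a ball containing at most $cK$ of $X_1,\dots,X_N$. Thus Lemma 5 applies with $\kappa=1-\alpha$. Theorem 1 supplies the bound with $\kappa=\lambda$. □

**PROOF OF THEOREM 2.** In view of Theorem 1, only the lower bound is needed. For $d\le2$ take the uniform density and use Proposition 1. Let $d\ge3$.

*Step 1. A configuration of arcs.* We use $m-1$ circles in orthogonal planes together with their common axis. Such configurations are a classical source of Voronoi diagrams with $n^m$ faces, the maximal order (on which see Klee (1980)).

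Regard $(\mathbb R^2)^{m-1}\times\mathbb R$ as a subspace of $\mathbb R^d$. For $\theta\in[0,1]$ and $j<m$, let $\gamma_j(\theta)$ be the point $(\cos\theta,\sin\theta)$ of the $j$-th plane. Let $\gamma_m(\theta)$ be the point $g(\theta)=\sinh(\theta/\sqrt2)$ of the last axis. For $\tau\in[0,1]^m$ put
$$\rho=\tfrac12\{1+g(\tau_m)^2\}=g'(\tau_m)^2\in[\tfrac12,1],\qquad q(\tau)=\rho\sum_{j<m}\gamma_j(\tau_j)+\gamma_m(\tau_m).$$
Direct calculation gives, for every $j\le m$,
$$\|q(\tau)-\gamma_j(\theta)\|^2=(m-1)\rho^2+\rho\,D_j(\theta,\tau_j)^2.\tag{3.4}$$
Here $D_j(\theta,\theta')=2|\sin((\theta-\theta')/2)|$ for $j<m$, and $D_m(\theta,\theta')=|g(\theta)-g(\theta')|/g'(\theta')$. In both cases
$$D_j(\theta,\theta')\ge\tfrac12|\theta-\theta'|,\qquad \big|D_j(\theta,\theta')-|\theta-\theta'|\big|\le|\theta-\theta'|^2.\tag{3.5}$$
So the neighbors of $q(\tau)$ occupy a window on each of the $m$ arcs, and the $m$ windows can be positioned independently.

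*Step 2. The density.* For each triple $(N,K,G)$ of powers of two with $N\ge2$ and $KG\le N$, we place $G$ small copies of this configuration in the cube. Each copy has its own ball. These balls are disjoint, and those with a given $N$ have total volume at most $N^{-4}$.

Let $U$ be uniform on the unit ball of $\mathbb R^d$, and put $p=\frac14(1+\log_2N)^{-4}$. A copy consists of the following components, where $\theta$ and $\tau$ are uniform and independent of $U$:

- for each $j\le m$, the law of $\phi(\gamma_j(\theta)+N^{-4}U)$, with mass $p/(mG)$, called *arc $j$*;
- the law of $\phi(q(\tau)+N^{-4}U)$, with mass $pK/N$, called the *patch*.

The map $\phi$ is a similarity that puts all these components inside the ball concentric with the ball of the copy and of one quarter its radius.

Each triple uses mass at most $2p$, and there are at most $(1+\log_2N)^2$ triples for each $N$. The total mass used is therefore less than $1/2$. Spread the remainder uniformly over the cube. The resulting law has a density $f_d\ge1/2$.

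We generate each $X_i$ together with its component and its parameter $\theta_i$ or $\tau$, and then generate $Y_i$ from its conditional law given $X_i$. These labels are included in the conditioning that defines $P^*$.

*Step 3. Choice of scale.* For $\lambda\le1-\alpha$, Proposition 1 gives the result. The case $\lambda=\infty$ follows from the case $\lambda=(m+1)(1-\alpha)$, because $\Delta_{n,\infty}\ge\Delta_{n,\ell}$. So let $1-\alpha<\lambda<\infty$, and fix $\nu$ with
$$0<\nu<\min\{1-\alpha,\ (\lambda+\alpha-1)/m\}.$$
Put $\kappa_\nu=1-\alpha+(m-1)\nu$. The supremum of these values is $\kappa(\alpha,\lambda)$.

Given a large $n$, use the copies of the triple $(N,K,G)$, where $(N,K)$ is the block of $n$ and $G$ is a power of two nearest to $N^{1-\alpha-\nu}$. Put
$$\beta=1/\log N,\qquad h=kG/(2np)=N^{-\nu+o(1)},$$
and let $\Theta$ be the set of multiples of $3h$ in $[3h,1-3h]$. Then $G|\Theta|^m=N^{\kappa_\nu+o(1)}$.

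With probability 1, for all large $n$, each of the $G$ copies has the following properties.

(a) Its ball contains none of $X_1,\dots,X_n$ that come from the uniform component.

(b) For $j\le m$, $\theta\in\Theta$ and $0\le v\le3k$, the number of $i\le n$ from arc $j$ with $|\theta_i-\theta|\le vh/k$ is $v/m+O(\beta k)$.

(c) At most $\beta k$ of $X_1,\dots,X_n$ come from its patch.

(d) For each $\tau\in\Theta^m$, one of $X_1,\dots,X_\ell$ comes from its patch and has a parameter $\tau'$ with $\max_j|\tau'_j-\tau_j|\le\beta h$.

Indeed, (a) fails with probability at most $n^{-3}$. The counts in (b), (c) and (d) are binomial, with respective means $v/m$, at most $2pk=o(\beta k)$, and $N^{\lambda+\alpha-1-m\nu+o(1)}$. In (b) it suffices to consider integers $v$. There are thus polynomially many requirements, and by Bernstein's inequality each fails with probability at most $\exp(-N^c)$. The Borel–Cantelli lemma applies.

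*Step 4. Approximation of the weights.* Fix a copy and $\tau\in\Theta^m$, and let $x$ be the evaluation point given by (d). For an observation $i\le n$ from arc $j$ of this copy, let $r_i$ be its rank as a neighbor of $x$, and put $v_i=k|\theta_i-\tau_j|/h$.

By (3.5), $kD_j(\theta_i,\tau_j')/h$ equals $v_i+O(\beta k)$ if $v_i\le8k$, and is at least $3k$ otherwise. The displacements $N^{-4}U$ alter (3.4) by $O(N^{-4})=o(\beta^2h^2)$. Consequently, for a suitable $c$, observation $i$ is strictly closer to $x$ than observation $i'$ whenever $v_i\le2k$ and $v_{i'}>v_i+c\beta k$.

By (a), all observations of the copy precede all other observations. From (b) and (c) we conclude that
$$r_i=v_i+O(\beta k)\ \text{ if }v_i\le2k,\qquad r_i>k\ \text{ if }v_i>2k,\tag{3.6}$$
and that observations outside the copy have rank greater than $k$.

Define
$$w(v)=\sum_{r\le k}(c_{rn}-c_{r+1,n})I[v\le r],$$
so that $a_i(x)=w(r_i)/s_n$ for the arc observations. Put $b_i=w(v_i)/s_n$ for these observations, and $b_i=0$ for all others.

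By (3.6) and (b), for each $r\le k$ the indicators $I[r_i\le r]$ and $I[v_i\le r]$ differ for only $O(\beta k)$ indices. Together with (c), this gives $\sum|a_i(x)-b_i|=O(\beta kc_{1n}/s_n)$. Since $|a_i(x)-b_i|\le c_{1n}/s_n\le Ak^{-1/2}$, it follows that
$$\sum_i(a_i(x)-b_i)^2=O(\beta).\tag{3.7}$$
Also, by (b),
$$\sum_{i\text{ from arc }j}b_i^2=s_n^{-2}\sum_{r\le k}(c_{rn}^2-c_{r+1,n}^2)\{r/m+O(\beta k)\}=1/m+O(\beta).\tag{3.8}$$

*Step 5. Maximizing on each arc.* We have
$$\sum_ib_i\bar\varepsilon_i=\sum_{j\le m}Z_j(\tau_j),$$
where $Z_j(\theta)$ is the contribution of arc $j$. It depends on $\tau$ only through $\tau_j=\theta$, and it involves only observations with $|\theta_i-\theta|\le h$. As the copy, $j$ and $\theta\in\Theta$ vary, these variables are therefore independent under $P^*$.

Take $0<\eta<\eta'<\kappa_\nu$. By (3.8), and by (3.2) with $1/m$, $\eta/m$, $\eta'/m$ in place of $v$, $\eta$, $\eta'$, each $Z_j(\theta)$ exceeds $\sigma(2\eta\log N)^{1/2}/m$ with probability at least $N^{-\eta'/m}$, provided that $\delta$ is small. In a given copy, this happens somewhere on every arc with probability at least
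$$\{1-\exp(-|\Theta|N^{-\eta'/m})\}^m\ge2^{-m}\min\{1,|\Theta|^mN^{-\eta'}\}.$$
The probability that no copy has this property is at most
$$\exp\big(-2^{-m}\min\{G,\ G|\Theta|^mN^{-\eta'}\}\big)\le\exp(-N^c),$$
which is summable in $n$. So w.p.1, for all large $n$, some copy and some $\tau\in\Theta^m$ satisfy
$$\sum_ib_i\bar\varepsilon_i>\sigma(2\eta\log N)^{1/2}.$$

It remains to replace $b_i$ by $a_i(x)$. By (3.7) and Lemma 4(a), for each copy and each $\tau$,
$$P^*\Big\{\Big|\sum_i(a_i(x)-b_i)\bar\varepsilon_i\Big|>10(m+2)A\delta(\log N)^{1/2}\Big\}\le2N^{-m-2}$$
when $N$ is large. Since $\kappa_\nu<m$, there are at most $N^m$ such pairs. Hence w.p.1 these events occur for only finitely many $n$. By Lemma 3,
$$\liminf_{n\to\infty}\Delta_{n,\ell}/\psi_n\ge\sigma\eta^{1/2}-10(m+2)A\delta\quad\text{w.p.1.}$$
Let $\delta\to0$, then $\eta\to\kappa_\nu$, and then $\kappa_\nu\to\kappa(\alpha,\lambda)$, each along a sequence. □

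**PROOF OF COROLLARY 1.** By (2.1), $\kappa(\alpha,1)=\min\{1-\alpha/m,\ m(1-\alpha)\}$, so the stated values follow from Theorems 1 and 2. The inequality $m(1-\alpha)\le1-\alpha/m$ is equivalent to $(m-1)\{m-(m+1)\alpha\}\le0$. □

**PROOF OF COROLLARY 2.** By (3.3) and the Lipschitz condition,
$$\big|\,\|T_{n,\ell}-R\|_B-\Delta_{n,\ell}\big|=O\big((k/n)^{1/d}+(\log\ell/\ell)^{1/d}\big)\quad\text{w.p.1},$$
the second term being absent when $\ell=\infty$. In case (a) the right side is $o(\psi_n)$, because $\psi_n=n^{-\alpha/2+o(1)}$. In case (b), Assumption 1 holds with $t=2+d$. The right side and $\psi_n$ are then both $O((\log n/n)^{1/(2+d)})$, and Theorem 1 applies. □
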